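# The Permutation Complexity of Fixed-Budget Max–Min Action Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget identification of the best action in a max–min tree with $K$ subtrees of $L$ leaves, when the learner knows the tree up to relabeling. In $K$-armed bandits this knowledge is nearly useless, which is the content of the classical permutation lower bound. Li, Nguyen and Jun found a $2\times2$ tree on which it helps. We determine how much it helps on every tree. The optimal error exponent lies between $V/2$ and $V$, where $V$ is the least possible maximum leaf variance of a random relabeling that conceals the best action. We deduce that the critical-leaf complexity $H_{\mathrm{lb}}$, introduced as a lower bound, is an *upper* bound in this model on every instance. For every choice of critical gaps, some instance attains it up to a logarithm. For bounded $K$ we give an explicit inverse-gap formula, tight up to logarithmic factors, which takes the form of Hall's matching condition. On random trees, the complexity is bounded independently of the depth and, over an exponential range, of the number of actions.

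## 1 Introduction

Monte Carlo Tree Search (MCTS) chooses a move by spending a limited number of noisy simulations on a game tree. Its simplest statistical model is the depth-2 max–min tree [5]. There are $K$ actions, each has $L$ replies, and an action is worth the smallest of its $L$ leaf means. With a fixed budget, the learner draws $T$ samples and then names an action.

Li, Nguyen and Jun [13] proved an error bound of $\exp(-\tilde\Theta(T/H_2))$ for this problem, where $H_2$ charges for all $KL$ leaves. Their lower bound involves a quantity $H_{\mathrm{lb}}$ that charges only for the best subtree and one refuting leaf per rival.

For bandits, the matching $H_2$ lower bound comes from a permutation argument [1]: it holds even when the learner is told the means and only their order is hidden. For trees, [13, Appendix E] gives a counterexample to that argument. If the subtrees are $\{\rho,1\}$ and $\{0,\rho^2\}$, the learner can look for the leaf of mean $1$. This leaf does not affect the value of its subtree, but it reveals which subtree is which.

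The example leads to the question we study: *how hard is it to find the best action in a tree that is known up to relabeling?* We call the answer the permutation complexity $H_{\mathrm{perm}}$. It gives the strongest bound on the error exponent that any permutation argument can prove. Our contributions are as follows.

1. We characterize $H_{\mathrm{perm}}$ within a factor of two on every tree, by an algorithm and a matching lower bound (Corollary 5).
2. We show that $H_{\mathrm{perm}}\le64H_{\mathrm{lb}}$ on every instance. This is tight up to a logarithm for every choice of critical gaps (Theorems 3 and 6).
3. We give an explicit formula for bounded $K$. Both $H_{\mathrm{lb}}$ and the counterexample arise as single terms of it (Theorem 8).
4. We show that random trees have $H_{\mathrm{perm}}$ far below $H_{\mathrm{lb}}$, in some regimes exponentially so (Theorem 10).

Our error bounds hold for every $T$, but they match only in the exponent, as $T$ grows. Appendix A discusses earlier work and the sources of our techniques.

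## 2 Preliminaries

**Model and ordering.** An instance is a matrix $\mu\in\mathbb R^{K\times L}$ of leaf means, with $K\ge2$. Sampling a leaf returns its mean plus independent $\mathcal N(0,1)$ noise. Our upper bounds need only $1$-sub-Gaussian noise. The best action $i^\star(\mu)$ maximizes $\min_j\mu_{i,j}$ and is assumed unique. We index the base instance so that
$$\mu_{1,1}>\mu_{2,1}\ge\dots\ge\mu_{K,1},\qquad \mu_{i,1}\le\dots\le\mu_{i,L}.$$

**Gap quantities.** Following [13], put $\Delta_{1,j}=\mu_{1,j}-\mu_{2,1}$ and, for $i\ne1$, put $\Delta_{i,j}=\max\{\mu_{1,1},\mu_{i,j}\}-\mu_{i,1}$. With $\Delta_{(r)}$ the $r$-th smallest of the $KL$ gaps,
$$H_2=\max_r r\Delta_{(r)}^{-2},\qquad H_{\mathrm{lb}}=\sum_{i\ne1}\Delta_{i,1}^{-2}+\sum_{j\ne1}\Delta_{1,j}^{-2}.$$
We call the leaves $(1,j)$ and $(i,1)$ *critical*.

**Known families.** Suppose the learner knows that the instance belongs to a finite set $\mathcal X$, on which $i^\star$ is not constant. We write $x_\ell$ for the mean of leaf $\ell$ in $x\in\mathcal X$. The minimax error with budget $T$ is
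$$p_T(\mathcal X)=\inf_{\text{algorithms}}\ \max_{x\in\mathcal X}\ \mathbb P_x\big(\hat i_T\ne i^\star(x)\big).$$

**Permutation complexity.** A *relabeling* permutes the subtrees and permutes the leaves within each subtree. Let $\mathcal X_\mu$ be the set of relabelings of $\mu$, and define
$$H_{\mathrm{perm}}(\mu)=\limsup_{T\to\infty}\frac{T}{\ln(1/p_T(\mathcal X_\mu))}.$$
For deeper game trees we use the same definition, with tree automorphisms as relabelings.

**Definition 1.** A distribution $Q$ on $\mathcal X$ is *balanced* if $Q(i^\star(x)=i)\le1/2$ for every action $i$. Let $\mathcal Q$ be the set of balanced distributions. The *confusion variance* is
$$V(\mathcal X)=\min_{Q\in\mathcal Q}\ \max_\ell\ \operatorname{Var}_{x\sim Q}(x_\ell).$$

The set $\mathcal Q$ is nonempty, convex and compact. We write $V$ when the family is clear.

## 3 Balanced variance sampling for MCTS

### 3.1 From posterior uncertainty to a sampling rule

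A natural rule is to sample the leaf with the largest posterior variance. Once the posterior concentrates, however, that variance no longer measures progress against the remaining alternatives. We therefore first project the posterior onto $\mathcal Q$. After the projection, some leaf always has variance at least $V$.

**Algorithm 1** (input: the family $\mathcal X$ and an even integer $k\ge2$).

Set $S_0\equiv0$. For $t=1,\dots,T$:

1. Let $P_{t-1}(x)\propto\exp(-S_{t-1}(x)/(2k))$ and $Q_t=\arg\min_{Q\in\mathcal Q}\mathrm{KL}(Q\|P_{t-1})$.
2. Sample a leaf $\ell_t$ maximizing $\operatorname{Var}_{Q_t}(x_\ell)$, and observe $Y_t$.
3. Set $S_t(x)=S_{t-1}(x)+(Y_t-x_{\ell_t})^2$.

Output $i^\star(\hat x)$, where $\hat x$ minimizes $S_T$.

The sampling rule does not use $T$. It enumerates $\mathcal X$, and we make no claim of computational efficiency.

### 3.2 Instance-dependent performance guarantee

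**Theorem 2 (error bound).** Let $R=\max_{x,y\in\mathcal X}\|x-y\|_\infty$ and $k>R^2/4$. On every instance of $\mathcal X$, Algorithm 1 errs with probability at most
$$|\mathcal X|^k\exp\left(-\Big(1-\frac1k\Big)\Big(1-\frac{R^2}{4k}\Big)\frac{TV}{2}\right).$$

For means in $[0,1]$, the choice $k=2$ gives $|\mathcal X|^2e^{-TV/5}$. The next result bounds $V$ in terms of gaps.

**Theorem 3 (critical leaves suffice).** If every $x\in\mathcal X$ has $H_{\mathrm{lb}}(x)\le H$, then $V(\mathcal X)\ge1/(32H)$.

The members of $\mathcal X$ need not be relabelings of one another. For example, $\mathcal X$ can consist of all instances with $H_{\mathrm{lb}}\le H$ whose means lie on a finite grid. Hence a finite construction can improve the exponent in the lower bound of [13] by a large factor only if it contains instances with much larger $H_{\mathrm{lb}}$.

### 3.3 Proof roadmap

If the algorithm errs, the even mixture of the true instance and $\hat x$ is balanced and fits the data at least as well as the truth. Appendix B shows that a potential measuring the best balanced fit contracts in every round. For Theorem 3, we draw two independent instances from a balanced distribution. When their best actions differ, they disagree substantially on a leaf that is critical in both. This forces some leaf to have large variance (Appendix C).

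## 4 Lower bounds

**Theorem 4.** For every finite family and every $T$,
$$p_T(\mathcal X)\ge\tfrac12\exp\big(-TV-2\sqrt{TV}\big).$$

The proofs of Theorems 2 and 4 use no tree structure, so both hold at any depth. Letting $T\to\infty$ and then $k\to\infty$ gives our characterization.

**Corollary 5.** For every tree, with $V=V(\mathcal X_\mu)$,
$$\frac1V\le H_{\mathrm{perm}}(\mu)\le\frac2V.$$
At depth 2, it follows that $H_{\mathrm{perm}}(\mu)\le64H_{\mathrm{lb}}(\mu)$.

The last bound is nearly attained when the non-critical leaves give no clue to the identity of a subtree.

**Theorem 6.** Fix any means for the critical leaves, and set $\mu_{i,j}=\mu_{1,j}$ for $i,j\ge2$. Then
$$H_{\mathrm{perm}}(\mu)\ \ge\ \frac15\max\left\{\max_{1\le r<K}\frac r{\Delta_{r+1,1}^2},\ \max_{1\le r<L}\frac r{\Delta_{1,r+1}^2}\right\}\ \ge\ \frac{H_{\mathrm{lb}}(\mu)}{5(2+\ln KL)}.$$

For example, let each rival have one leaf of mean $0$, and let all other leaves have mean $\Delta$. Then $H_{\mathrm{perm}}=\Theta((K+L)/\Delta^2)$, whereas $H_2=KL/\Delta^2$. So an $H_2$-type permutation bound fails even when there is no outlying leaf.

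**Connection to classical bounds ($L=1$).** Here every leaf is critical. Theorem 6 gives $H_{\mathrm{perm}}=\Omega(H_2)$ on every instance, which is the Gaussian form of the bound in [1].

**Why two hypotheses are not enough.** Take the subtrees $\{0,\dots,0,1\}$ and $\{-1,0,\dots,0\}$. Two relabelings with different best actions differ by at least $1$ at some leaf, so they can be told apart with a constant exponent. Under a uniformly random relabeling, however, every leaf has variance $1/L$. Therefore $H_{\mathrm{perm}}\ge L$.

## 5 Evaluating the permutation complexity

### 5.1 An explicit formula for few actions

Choose a set $A$ of leaves in subtree 1 and a set $B$ in subtree $i$. Every bijection between the two subtrees sends at least $|A|+|B|-L$ members of $A$ into $B$. If the means in $A$ are far from those in $B$, the subtrees are therefore easy to tell apart.

**Definition 7.** For $i\ne1$, the *Hall complexity* of subtree $i$ is
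$$H_{\mathrm{Hall}}(i)=\min_{A,B}\ \frac{\sum_{a\in A}\operatorname{dist}(a,B)^{-2}+\sum_{b\in B}\operatorname{dist}(b,A)^{-2}}{|A|+|B|-L}.$$
Here $A$ and $B$ range over sub-multisets of the means of subtrees $1$ and $i$ with $|A|+|B|>L$, and $0^{-2}=\infty$.

Up to logarithmic factors, there is no better way to distinguish two subtrees.

**Theorem 8.** There is a universal $c>0$ such that every depth-2 instance satisfies
$$\frac{c}{\ln^3(2L)}\max_{i\ne1}H_{\mathrm{Hall}}(i)\ \le\ H_{\mathrm{perm}}(\mu)\ \le\ 8\sum_{i\ne1}H_{\mathrm{Hall}}(i).$$

Three choices illustrate the formula for $K=2$ and $0<\rho<1$.

- Taking all of subtree 1 for $A$, and $B=\{\mu_{2,1}\}$, gives $H_{\mathrm{lb}}+\Delta_{2,1}^{-2}$.
- In the example of [13], taking $A=\{1\}$ and $B=\{0,\rho^2\}$ gives $1+2(1-\rho^2)^{-2}$.
- For the subtrees $\{\rho,1,\dots,1\}$ and $\{0,2,\dots,2\}$ with $L\ge3$, taking the ones against the twos gives at most $4$. Here $H_{\mathrm{lb}}=\rho^{-2}+L-1$.

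**Proof strategy.** The lower bound is the harder direction. A flow argument matches the means of the two subtrees so that each widely separated pair has many other means nearby. We then hide every such pair among pairs whose two means nearly agree. This produces a random relabeling with small variance at every leaf (Appendix E).

### 5.2 Many actions and random trees

When the rivals differ from each other, their number need not matter. Suppose each subtree has $N$ leaves, at any depth, and let $\mu_i\in\mathbb R^N$ list the means of subtree $i$. Define
$$\delta^2=\min_{i\ne i'}\ \min_\tau\ \frac1N\|\mu_i-\tau\mu_{i'}\|_2^2,$$
where $\tau$ ranges over relabelings of a subtree.

**Proposition 9.** $H_{\mathrm{perm}}(\mu)\le8/\delta^2$.

**Theorem 10.** Let the leaf means be independent and uniform on $[0,1]$, and let $L\ge2$.

(a) At depth 2, with $K$ fixed and $L\to\infty$, we have $H_{\mathrm{perm}}=\Theta(L)$ and $H_{\mathrm{lb}}=\Omega(L^2)$ in probability.

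(b) Suppose each of the $K$ subtrees is a complete $L$-ary game tree with $N$ leaves. Then $H_{\mathrm{perm}}\le1152L^2$ with probability at least $1-K^2e^{-N}$.

At depth 2 with $L=\lceil3\ln K\rceil$, part (b) gives $H_{\mathrm{perm}}=O(\ln^2K)$, although $H_{\mathrm{lb}}\ge K-1$. On binary trees of depth $d$ it gives $H_{\mathrm{perm}}=O(1)$, although a minimax proof of optimality needs at least $2^{\lfloor d/2\rfloor}$ leaves [9].

Both ends of Theorem 8 occur. The sum has the right order for bandits with equal gaps. The maximum has the right order, up to logarithms, for the random depth-2 trees just described, since $H_{\mathrm{Hall}}(i)\ge1$ for means in $[0,1]$.

## 6 Conclusions

We characterized, within a factor of two, the error exponent for a game tree known up to relabeling. At depth 2, permutation arguments can recover the critical-leaf bound up to a logarithm for suitable non-critical means. They never improve on it by more than a constant factor.

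For unbounded $K$, our tight characterization is variational, and we do not know whether $V$ can be approximated in polynomial time. It also remains open to determine the error at budgets below $H_{\mathrm{perm}}\ln|\mathcal X_\mu|$, and to treat $\varepsilon$-good identification.

# Appendix

## A Related work

**Trees and permutation bounds.** The closest work is [13]. It introduced the relabeling model for trees and proved an upper bound for one $2\times2$ family. For general instances, its algorithm gives $H_{\mathrm{perm}}=O(H_2\ln KL)$ without using the side information. Permutation bounds for ordinary bandits appear in [1, 15]. Fixed-confidence tree search is studied in [5, 7, 8]. The reduction in [2] converts high-probability fixed-confidence guarantees to fixed-budget ones, but the upper bounds in those three papers charge for all leaves.

**Testing finitely many hypotheses.** Chernoff [3] treated controlled testing with a stopping rule. For a fixed sample size, [14] bounds the adaptive exponent from both sides, with bounds that do not match in general. Its converse compares two hypotheses at a time, which loses a factor of order $L$ on the last example of Section 4.

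**Fixed-budget optimality.** For ordinary best-arm identification, [11] bounds the minimax exponent by a one-shot allocation game, and [10] shows that this bound is tight within a factor of two. Theorems 2 and 4 are a counterpart for finite families, with a different algorithm. Their variance form is what lets us evaluate the exponent on trees. The idea of running the learner on an auxiliary reference instance, used in Theorem 4, comes from [1, 11].

**Techniques.** Maximum-variance sampling is classical in experimental design. Projected exponential weights appear in [6]. Lemma 11 uses a real-valued analogue of the weights in the classical adversary method [12], here to prove an upper bound on complexity. The counting argument in Theorem 10(b) is in the spirit of Vershik's work on orbits of tree automorphisms [16].

## B Proof of Theorem 2

We use the following projection inequality [4]. If $P$ has full support and $Q^*$ minimizes $\mathrm{KL}(\cdot\|P)$ over a closed convex set, then every $Q$ in the set satisfies
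$$\mathrm{KL}(Q\|P)\ge\mathrm{KL}(Q\|Q^*)+\mathrm{KL}(Q^*\|P).$$

Let $x^\circ$ be the true instance, let $\mathrm{Ent}$ denote Shannon entropy, and put
$$\Psi_t=\max_{Q\in\mathcal Q}\left\{\mathrm{Ent}(Q)-\frac1{2k}\mathbb E_Q\big[S_t(x)-S_t(x^\circ)\big]\right\}.$$

**Step 1: Initial and final values.** We have $\Psi_0\le\ln|\mathcal X|$. If the algorithm errs, the uniform distribution on $\{x^\circ,\hat x\}$ is balanced. Since $S_T(\hat x)\le S_T(x^\circ)$, an error implies $\Psi_T\ge0$.

**Step 2: One update.** Write $\xi=Y_t-x^\circ_{\ell_t}$ and $u(x)=x_{\ell_t}-x^\circ_{\ell_t}$. In round $t$, the difference $S(x)-S(x^\circ)$ increases by $g(x)=u(x)^2-2\xi u(x)$.

The objective defining $\Psi_{t-1}$ equals a constant minus $\mathrm{KL}(Q\|P_{t-1})$. By the projection inequality, it is at most $\Psi_{t-1}-\mathrm{KL}(Q\|Q_t)$ on $\mathcal Q$. The Gibbs variational formula then gives
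$$\Psi_t-\Psi_{t-1}\le\max_Q\left\{-\frac{\mathbb E_Q g}{2k}-\mathrm{KL}(Q\|Q_t)\right\}\le\ln\mathbb E_{Q_t}e^{-g/(2k)}.$$

**Step 3: Contraction.** Condition on the past. Let $u_1,\dots,u_k$ be independent copies of $u(x)$ under $Q_t$, with average $\bar u$. Then
$$\big(\mathbb E_{Q_t}e^{-g/(2k)}\big)^k=\mathbb E_u\exp\Big(\xi\bar u-\frac1{2k}\sum_ju_j^2\Big).$$
Averaging over the sub-Gaussian variable $\xi$ bounds this by
$$\mathbb E_u\exp\Big(\frac{\bar u^2}2-\frac1{2k}\sum_ju_j^2\Big)=\mathbb E_u\exp\Big(-\frac1{2k^2}\sum_{i<j}(u_i-u_j)^2\Big).$$

The sum over all pairs is $k-1$ times the average, over perfect matchings of $[k]$, of the sum over matched pairs. By Jensen's inequality and independence, the last expectation is at most $(\mathbb Ee^{-Z})^{k/2}$, where
$$Z=\frac{k-1}{2k^2}(u_1-u_2)^2.$$
We have $0\le Z\le R^2/(2k)$. Since $Q_t$ is balanced, the choice of $\ell_t$ gives $\mathbb EZ\ge(k-1)V/k^2$. Using $e^{-Z}\le1-Z(1-Z/2)$, we obtain
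$$\mathbb E\big[e^{k(\Psi_t-\Psi_{t-1})}\mid\text{past}\big]\le\exp\left(-\Big(1-\frac1k\Big)\Big(1-\frac{R^2}{4k}\Big)\frac V2\right).$$
Iterate over $t$ and apply Markov's inequality to $e^{k\Psi_T}$. ∎

## C Proof of Theorem 3 and the upper bound in Theorem 8

**Lemma 11.** Suppose each $x\in\mathcal X$ has nonnegative leaf weights $w^x$ of total at most $W$. Suppose also that, whenever $i^\star(x)\ne i^\star(y)$,
$$\sum_\ell\frac{w^x_\ell w^y_\ell}{w^x_\ell+w^y_\ell}(x_\ell-y_\ell)^2\ge1,\tag{1}$$
with the convention $0/0=0$. Then $V\ge1/(4W)$.

*Proof.* Let $Q$ be balanced with mean $\lambda$, and draw $x,y$ independently from $Q$. Their best actions differ with probability at least $1/2$. By Cauchy–Schwarz, the $\ell$-th term of (1) is at most
$$w^y_\ell(x_\ell-\lambda_\ell)^2+w^x_\ell(y_\ell-\lambda_\ell)^2.$$
In each product the two factors are independent. Taking expectations gives
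$$\tfrac12\le2\sum_\ell\mathbb E[w^x_\ell]\operatorname{Var}_Q(x_\ell)\le2W\max_\ell\operatorname{Var}_Q(x_\ell).\qquad∎$$

**Proof of Theorem 3.** Let $\theta_x$ be the midpoint of the two largest subtree values of $x$. Put $w^x_\ell=(x_\ell-\theta_x)^{-2}$ on the critical leaves of $x$, and zero elsewhere. The distance of a critical mean from $\theta_x$ is at least half its gap. Since $\Delta_{1,1}=\Delta_{2,1}$, the total weight is at most $4(H_{\mathrm{lb}}(x)+\Delta_{1,1}^{-2})\le8H$.

Suppose $i^\star(x)\ne i^\star(y)$, and assume by symmetry that $\theta_x\ge\theta_y$. Let $\ell$ be the critical leaf of $y$ in subtree $i^\star(x)$. It is also critical for $x$, and
$$x_\ell>\theta_x\ge\theta_y>y_\ell.$$
Put $p=x_\ell-\theta_x$ and $q=\theta_y-y_\ell$. The $\ell$-th term of (1) is at least $(p+q)^2/(p^2+q^2)\ge1$. Lemma 11 gives $V\ge1/(32H)$. ∎

**Proof of the upper bound in Theorem 8.** Let $(A_i,B_i)$ attain $H_{\mathrm{Hall}}(i)$, and put $m_i=|A_i|+|B_i|-L$. Start with zero weights. For each $i\ne1$, add $\operatorname{dist}(a,B_i)^{-2}/m_i$ to each leaf $a\in A_i$, and add $\operatorname{dist}(b,A_i)^{-2}/m_i$ to each leaf $b\in B_i$. The total is $W=\sum_{i\neq1}H_{\mathrm{Hall}}(i)$. For each $x\in\mathcal X_\mu$, fix a relabeling that produces it, and move the weights with the leaves.

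Suppose $i^\star(x)\ne i^\star(y)$. Position $i^\star(x)$ holds subtree 1 in $x$ and some subtree $i\ne1$ in $y$. At least $m_i$ of its leaves hold a member of $A_i$ in $x$ and a member of $B_i$ in $y$. At each such leaf, both weights are at least $(x_\ell-y_\ell)^{-2}/m_i$. These leaves therefore contribute at least $1/2$ to (1).

Position $i^\star(y)$ contributes another $1/2$ in the same way. Lemma 11 and Corollary 5 give $H_{\mathrm{perm}}\le8W$. ∎

## D Proof of Theorem 4

Let $Q$ attain $V$, and let $\lambda$ be its mean. Run the algorithm on Gaussian leaves with means $\lambda$, and independently draw $x\sim Q$. All expectations below refer to this product law.

The log-likelihood ratio of the transcript under $x$ against $\lambda$ is $\Lambda=M-U/2$, where
$$M=\sum_t(Y_t-\lambda_{\ell_t})(x_{\ell_t}-\lambda_{\ell_t}),\qquad U=\sum_t(x_{\ell_t}-\lambda_{\ell_t})^2.$$
Given $x$, the terms of $M$ are martingale differences. Since $x$ is independent of the transcript, $\mathbb EM^2=\mathbb EU\le TV$.

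Let $B=\{\hat i_T\ne i^\star(x)\}$. Balance and independence give $p:=\mathbb P(B)\ge1/2$. Moreover,
$$\mathbb E[\Lambda\mathbf 1_B]\ge-\mathbb E|M|-\tfrac12\mathbb EU\ge-\sqrt{TV}-TV/2.$$
The error probability averaged over $Q$ equals $\mathbb E[e^\Lambda\mathbf 1_B]$. By Jensen's inequality it is at least
$$p\exp\big(\mathbb E[\Lambda\mathbf 1_B]/p\big)\ge\tfrac12\exp\big(-TV-2\sqrt{TV}\big).\qquad∎$$

## E Proof of Theorem 6 and the lower bound in Theorem 8

### E.1 Warmup: hiding a mean among others

We want to move an exceptional mean to a random ordinary position. A direct swap can give the vacated position a large variance. Instead, we fill that position from a dense part of the ordinary means and pass the vacancy outward in stages.

**Lemma 12.** Let $E,F$ be disjoint finite sets, let $z_f\in\mathbb R$ for $f\in F$, and let $s>0$. For each $e\in E$, let $I_e$ be a closed interval of length $|I_e|\ge2s$, and let $q_e$ be a probability distribution on $\{f\in F:z_f\in I_e\}$. Assume
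$$\sum_{e\in E}q_e(f)|I_e|^2\le s^2\qquad\text{for all }f\in F.\tag{2}$$
Then there are constants $\lambda_g$ and a random permutation $\pi$ of $E\cup F$ with two properties:

- $\mathbb P(\pi(f)=e)=q_e(f)$ for all $e\in E$ and $f\in F$.
- For every choice of $z_e\in I_e$ ($e\in E$) and every $g\in E\cup F$, we have $\mathbb E(z_{\pi(g)}-\lambda_g)^2\le5s^2$.

*Proof.* Let $k_e=\lfloor\log_2(|I_e|/s)\rfloor$. Halve $I_e$ a total of $k_e$ times, always keeping a closed half with at least half of the current $q_e$-mass. This gives intervals $I_e=I_e^0\supset\dots\supset I_e^{k_e}$, the last of length less than $2s$.

Let $q_e^t$ be $q_e$ conditioned on $z_f\in I_e^t$, so that $q_e^t\le2^tq_e$. Since $2^{k_e+1}\le2|I_e|/s\le|I_e|^2/s^2$, condition (2) yields
$$\omega(f):=\sum_e\sum_{t=0}^{k_e}q_e^t(f)\le1.$$

Define a nonnegative matrix on $E\cup F$ by
$$\Pi(e,e')=0,\qquad \Pi(e,f)=q_e^{k_e}(f),\qquad \Pi(f,e)=q_e(f),$$
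$$\Pi(f,f')=\sum_e\sum_{t=1}^{k_e}q_e^t(f)\,q_e^{t-1}(f')+(1-\omega(f))\mathbf 1\{f=f'\}.$$
Row $e$ and column $e$ each sum to one. Row $f$ and column $f$ each sum to $\omega(f)+1-\omega(f)=1$. By the Birkhoff–von Neumann theorem, a doubly stochastic matrix is a mixture of permutation matrices. So some random permutation has $\mathbb P(\pi(g)=g')=\Pi(g,g')$.

For $e\in E$, choose $\lambda_e\in I_e^{k_e}$. Then $|z_{\pi(e)}-\lambda_e|\le2s$. For $f\in F$, choose $\lambda_f=z_f$. Then
$$\mathbb E(z_{\pi(f)}-z_f)^2\le\sum_eq_e(f)|I_e|^2\Big(1+\sum_{t\ge1}2^t4^{1-t}\Big)\le5s^2.\qquad∎$$

**Proof of Theorem 6.** We claim that
$$V\le\frac{5\Delta_{r+1,1}^2}r\quad(1\le r<K),\qquad V\le\frac{5\Delta_{1,r+1}^2}r\quad(1\le r<L).\tag{3}$$
The subtrees differ only in their first leaves. Swapping subtrees 1 and 2 with probability $1/2$ gives $V\le\Delta_{2,1}^2/4$. Since $\Delta_{2,1}$ is the smallest gap, this proves (3) for $r\le3$.

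For $r\ge4$, apply Lemma 12 with $E=\{1\}$, $F=\{2,\dots,r+1\}$, $q_1$ uniform and $s=|I_1|/\sqrt r$.

- For the first bound, take $z_f=\mu_{f,1}$ and $I_1=[\mu_{r+1,1},\mu_{1,1}]$. Place subtree $\pi(g)$ in position $g$. The best subtree is uniform over $r$ positions, so this relabeling is balanced.
- For the second bound, take $z_f=\mu_{1,f}$ and $I_1=[\mu_{2,1},\mu_{1,r+1}]$. This interval contains both $\mu_{1,1}$ and $\mu_{2,1}$. Apply $\pi$ to the leaves of subtrees 1 and 2, then swap these subtrees with probability $1/2$.

In both cases every leaf has variance at most $5s^2$, which proves (3). Corollary 5 now gives the first inequality of the theorem. The second follows from $\sum_{r<K}1/r+\sum_{r<L}1/r\le2+\ln KL$. ∎

### E.2 Matching the two subtrees

Fix $i\ne1$. The product $V\cdot H_{\mathrm{Hall}}(i)$ is unchanged when all means are rescaled, so we may assume $H_{\mathrm{Hall}}(i)=1$. Regard the means of subtree 1 as red points and those of subtree $i$ as blue points, counted with multiplicity. Set
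$$h=\lceil\log_4(8L)\rceil,\qquad\kappa=40h,\qquad\beta=4h\kappa,\qquad s^2=12288\,h\beta.$$

For $r\in\{1,2,4,\dots,2^h\}$, a *cell of scale $r$* is an interval $J=[nr,(n+2)r)$ with $n\in\mathbb Z$. Each point lies in two cells of each scale. Two points at distance at most $r$ share a cell of scale $r$.

Let $N(J)$ count the red and blue points in $J$. Give $J$ the capacity $c(J)=\infty$ if $r=1$, and $c(J)=\lfloor\kappa N(J)/r^2\rfloor$ otherwise.

**Lemma 13.** There is a perfect red–blue matching, with each pair assigned to a cell containing both its points, such that no cell $J$ receives more than $c(J)$ pairs.

*Proof.* Form a network that runs from a source through the red points, the cells and the blue points to a sink. Join points to the cells containing them. Points have capacity one and cells have capacity $c(J)$. An integral flow of value $L$ gives the required matching.

Suppose there is none. By the max-flow min-cut theorem, some set of points and cells of total capacity below $L$ meets every source–sink path. Let $A_0$ and $B_0$ be the red and blue points outside this set. Every cell meeting both belongs to the cut, so
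$$m_0:=|A_0|+|B_0|-L>\sum_{J\text{ meeting }A_0\text{ and }B_0}c(J).\tag{4}$$
In particular $m_0\ge1$, and no point of $A_0$ coincides with a point of $B_0$.

**Step 1: Reducing the boundary of the cut.** Among the component intervals of $\mathbb R\setminus B_0$, keep those containing more points of $A_0$ than blue points. Let $A$ be the points of $A_0$ in the kept intervals. Let $B$ be all blue points outside the kept intervals.

The number $m:=|A|+|B|-L$ is the total surplus of $A_0$-points over blue points in the kept intervals. The total surplus over all components is at least $m_0$. Hence $m\ge m_0$, and at most $m$ intervals are kept.

Call a cell *mixed* if it meets both $A$ and $B$. A mixed cell contains an endpoint of a kept interval, and that endpoint belongs to $B_0$. Thus there are at most $4m$ mixed cells per scale, and each appears in the sum in (4). Their total capacity is less than $m$, and none has scale one.

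**Step 2: Bounding the Hall ratio.** Consider a point of $A$ or $B$ at distance $u$ from the other set. By Step 1, $u>1$. The points with $u>2^h$ contribute at most $2L/4^h\le1/4$ to the numerator in Definition 7.

Every other point has $r/2<u\le r$ for some scale $r\ge2$. It lies in a mixed cell of scale $r$ and contributes at most $4/r^2$. So the numerator is at most
$$\frac14+\frac4\kappa\sum_{J\text{ mixed}}(c(J)+1)\le\frac14+\frac4\kappa(m+4hm)\le\frac14+\frac m2<m.$$
This contradicts $H_{\mathrm{Hall}}(i)=1$. ∎

### E.3 Finding short pairs near each long pair

Fix the matching from Lemma 13. A pair $e$ has a red point $a_e$, a blue point $b_e$, and a cell $J_e$ of scale $r_e$. Call it *long* if $r_e\ge s$, and *short* otherwise. Let $E$ and $F$ be the sets of long and short pairs. Every short pair $f$ satisfies $|a_f-b_f|<2s$.

The other points in the cell of a long pair may themselves belong to long pairs. We reach short pairs by a random walk.

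**Lemma 14.** With $z_f=a_f$ for $f\in F$, there are intervals $I_e\supseteq\{a_e,b_e\}$ and distributions $q_e$ satisfying the hypotheses of Lemma 12.

*Proof.* From a long pair $e$, choose a uniformly random red or blue point of $J_e$ and move to its pair. Let $P(e,g)$ be the transition probability. A pair has two points, and each lies in $2h$ cells of scale at least two. The capacities therefore give, for every pair $g$,
$$\sum_{e\in E}P(e,g)r_e^2\le4h\kappa=\beta,\qquad\sum_{e\in E}P(e,g)\le\beta/s^2\le\tfrac12.\tag{5}$$

Start at $e_0=e$, stop at the first short pair $e_\tau$, and put $D=2\sum_{t<\tau}r_{e_t}$. Consider the total probability of all $n$-step paths from long pairs to a given pair. Sum first over $e_0$, then over $e_1$, and so on. By (5), each step contributes a factor of at most $1/2$, or at most $\beta$ if it carries the weight $r_{e_t}^2$.

It follows that $\mathbb P_e(\tau\ge n)\le L2^{-n}$. Since $D^2\le4\tau\sum_{t<\tau}r_{e_t}^2$, it also follows that, for each $f\in F$,
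$$\sum_{e\in E}\mathbb E_e\big[D^2\mathbf 1\{e_\tau=f\}\big]\le\sum_{n\ge1}4n^2\beta\,2^{1-n}=48\beta.\tag{6}$$

With probability at least $7/8$ we have $\tau<2h$, and then $2s\le D\le4h2^h\le2^{3h}$. Hence there is a power of two $R_e\ge2s$ such that
$$\mathbb P_e(R_e/2<D\le R_e)\ge\frac1{4h}.$$
Let $q_e$ be the law of $e_\tau$ conditioned on this event, and let $I_e=[a_e-2R_e,\,a_e+2R_e]$.

Consecutive cells along the walk intersect. Their union is therefore an interval of length at most $D$ containing $a_e$, $b_e$ and one point of $e_\tau$. Since $e_\tau$ is short, $I_e$ contains $a_f$ for every $f$ in the support of $q_e$. Finally, (6) gives
$$\sum_eq_e(f)|I_e|^2=16\sum_eq_e(f)R_e^2\le16\cdot4h\cdot4\cdot48\beta=s^2.\qquad∎$$

**Proof of the lower bound in Theorem 8.** Apply Lemma 12 with the data from Lemma 14.

Choosing $z_e=a_e$ gives $\mathbb E(a_{\pi(g)}-\lambda_g)^2\le5s^2$. Choosing $z_e=b_e$, and using $|a_f-b_f|<2s$ on short pairs, gives
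$$\mathbb E(b_{\pi(g)}-\lambda_g)^2\le(\sqrt5+2)^2s^2\le18s^2.$$

Place the vectors $(a_{\pi(g)})_g$ and $(b_{\pi(g)})_g$ in positions $1$ and $i$, in an order decided by an independent fair coin. Leave the other subtrees fixed. This random relabeling is balanced, so $V\le18s^2=O(\ln^3(2L))$. Undoing the rescaling and applying Corollary 5 completes the proof. ∎

## F Proofs of Proposition 9 and Theorem 10

**Proof of Proposition 9.** We may assume $\delta>0$, so that the subtrees are distinct. Let $Q$ be balanced.

Suppose every position holds some subtree with probability greater than $1/2$. Different positions must then have different such subtrees. There are $K$ of each, so subtree 1 is among them, which contradicts balance.

Hence some position holds each subtree with probability at most $1/2$. Two independent draws $x,y\sim Q$ place different subtrees there with probability at least $1/2$. Summing over the $N$ leaves of that position,
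$$2\sum_\ell\operatorname{Var}_Q(x_\ell)=\mathbb E\sum_\ell(x_\ell-y_\ell)^2\ge\tfrac12N\delta^2.$$
Thus $V\ge\delta^2/4$, and Corollary 5 applies. ∎

**Proof of Theorem 10.** (a) All orders in this part hold in probability. By Cauchy–Schwarz, $\delta$ is at least the smallest difference between two subtree averages. The central limit theorem shows that this is $\Omega(L^{-1/2})$. Proposition 9 gives $H_{\mathrm{perm}}=O(L)$.

The empirical distribution function of $L$ uniform points is uniformly within $O(L^{-1/2})$ of the identity. So the sorted subtrees 1 and 2 differ by $O(L^{-1/2})$ in the maximum norm. Swapping them with probability $1/2$ gives $V=O(1/L)$, and hence $H_{\mathrm{perm}}=\Omega(L)$.

Finally, $H_{\mathrm{lb}}\ge\mu_{1,1}^{-2}$ and $\mathbb P(\mu_{1,1}>t/L)\le Ke^{-t}$. This gives $H_{\mathrm{lb}}=\Omega(L^2)$.

(b) A subtree has $(L!)^{(N-1)/(L-1)}\le L^N$ relabelings. A ball of radius $u\sqrt N$ in $\mathbb R^N$ has volume at most $(\sqrt{2\pi e}\,u)^N$. Before sorting, the subtrees are independent and have density at most one. A union bound over pairs of subtrees and relabelings gives
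$$\mathbb P\Big(\delta\le\frac1{12L}\Big)\le K^2\left(\frac{\sqrt{2\pi e}}{12}\right)^N\le K^2e^{-N}.$$
Outside this event, Proposition 9 gives $H_{\mathrm{perm}}\le8(12L)^2=1152L^2$. ∎
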